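# A Sharp Complexity Threshold for Sparse Approximation in Stable Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis, Mallat and Avellaneda proved that finding a best $M$-term approximation over a general dictionary is NP-hard. We locate the point at which the problem becomes tractable when the dictionary is a basis of unit vectors with lower Riesz bound $A$. An algorithm may use $LM$ vectors, and its error may be $\lambda$ times the best $M$-term error. Here $A<1$, $L\ge 1$ and $\lambda\ge1$ are fixed constants.

The problem is NP-hard when $AL\lambda^2<1$. It is solved by a deterministic polynomial-time algorithm when $AL\lambda^2>1$ and $L>1$.

The hard bases can also be taken to have condition number at most $\kappa$, for any fixed $\kappa\ge150L\lambda^2$. Hence, unless P = NP, a polynomial-time algorithm that matches the best $M$-term error needs $\Omega(\kappa M)$ terms in the worst case. The previous lower bound, of order $\kappa^{1-\gamma}M$ for every $\gamma>0$, assumed a form of the Small-Set Expansion Hypothesis.

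## 1 Introduction

A signal is cheap to store and to process when a few vectors of a known family $\{g_i\}$ describe it accurately. The best accuracy available with $M$ vectors is

$$\sigma_M(f)=\min_{|I|\le M}\ \min_{\beta}\Big\|f-\sum_{i\in I}\beta_ig_i\Big\| .$$

In an orthonormal basis the minimum is found by sorting coefficients. For general dictionaries in dimension $N$, Davis, Mallat and Avellaneda [7, Theorem 2.1] proved that deciding whether $\sigma_M(f)<\epsilon$ is NP-complete, even when $M/N$ is confined to a prescribed interval. Natarajan [14] obtained a similar result. Later work showed that the difficulty persists when far more than $M$ vectors are allowed. With a dictionary of $p$ vectors, a factor $2^{\log^{1-\gamma}p}$ more does not suffice, unless NP has randomized quasi-polynomial algorithms [2] [8]. For the analogous problem over the binary field, Song has obtained NP-hardness of the factor $p^{1-\gamma}$; see [10].

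These results do not relate the difficulty to the conditioning of the dictionary. Among the causes of intractability, the authors of [7] list the fact that an optimal expansion can have $\sum\beta_i^2\gg\|f\|^2$. A lower Riesz bound $A$ excludes this, since it forces $\sum\beta_i^2\le\|f\|^2/A$. We ask how much an efficient algorithm gains from such stability.

The answer has been studied mainly in terms of the condition number $\kappa$ of the Gram matrix, or of its restrictions to small sets of vectors. Greedy methods approach $\sigma_M(f)$ with $O(\kappa M)$ vectors, up to a factor logarithmic in the accuracy [18]; see also [6]. Axiotis and Sviridenko [3] [4] removed the logarithm, and conjectured that the exponent of $\kappa$ cannot be lowered. The work closest to ours is that of Lin, Mirrokni and Woodruff [13]. They exclude $O(\kappa^{1-\gamma}M)$ vectors for every fixed $\gamma>0$, assuming a randomized form of the Small-Set Expansion Hypothesis.

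In section 2 we prove that reaching the error $\lambda\sigma_M(f)$ with $LM$ vectors is NP-hard whenever the constants satisfy $AL\lambda^2<1$. The dictionaries have no redundancy, and $A$ may be arbitrarily close to 1. The theorem of [7] follows as a corollary. In section 3 we give a polynomial-time algorithm for $AL\lambda^2>1$ and $L>1$, which shows that the constant 1 in the threshold is exact. In section 4 we deduce from P $\neq$ NP that the linear dependence on $\kappa$ cannot be improved by any unbounded factor.

## 2 Complexity of Approximation in Stable Bases

We work in $\mathbf R^N$. For real signals and dictionaries, complex coefficients do not reduce the error. A signal is given as a rational vector. A dictionary is given by non-zero rational vectors $\phi_i$, and consists of the unit vectors $g_i=\phi_i/\|\phi_i\|$. The definition of $\sigma_M$ above also applies when $M$ is not an integer.

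**Definition 2.1** *A basis $\{g_i\}_{1\le i\le N}$ of unit vectors has* **Riesz bounds** *$A$ and $B$ if for all coefficients $\beta_i$*

$$A\sum_i\beta_i^2\le\Big\|\sum_i\beta_ig_i\Big\|^2\le B\sum_i\beta_i^2 .$$

*Its* **condition number** *is the least possible ratio $B/A$.*

**Definition 2.2** *Let $L,\lambda\ge1$. An instance of the* **$(L,\lambda)$-gap problem** *consists of a dictionary, a signal $f$, an integer $M$ and a rational $\epsilon>0$. The problem is to distinguish the case $\sigma_M(f)<\epsilon$ from the case $\sigma_{LM}(f)>\lambda\epsilon$.*

An algorithm that finds an expansion with at most $LM$ terms and error at most $\lambda\sigma_M(f)$ solves the gap problem: we compare its error with $\lambda\epsilon$. Throughout the paper $A$, $L$, $\lambda$ and $\kappa$ are fixed positive rationals, and the degree of a polynomial running time may depend on them.

### 2.1 Parity Equations

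Distinguishing two cases is NP-hard if a deterministic polynomial-time map sends the positive instances of an NP-complete problem to the first case and the negative instances to the second.

A *parity equation* $e$ in unknowns $\xi_v\in\{-1,1\}$ has the form

$$\xi_{v_1(e)}\,\xi_{v_2(e)}\,\xi_{v_3(e)}=b(e),$$

where the three unknowns are distinct and $b(e)=\pm1$. Håstad [12] proved the following for every $\delta'>0$. Given a list of parity equations, possibly with repetitions, it is NP-hard to distinguish the case where some assignment satisfies a fraction at least $1-\delta'$ from the case where every assignment satisfies a fraction at most $\frac12+\delta'$. This is the only hardness result we use.

We write $\mathbf E$ for a uniform average. We call a list *nearly satisfiable* if some assignment violates a fraction at most $\delta$ of it. We call it *unbiased* if all real functions $\psi_1,\psi_2,\psi_3$ on the set of unknowns satisfy

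$$\big|\mathbf E_e\ b(e)\,\psi_1(v_1(e))\,\psi_2(v_2(e))\,\psi_3(v_3(e))\big|\le\delta\,\|\psi_1\|_\infty\|\psi_2\|_\infty\|\psi_3\|_\infty . \tag{1}$$

**Lemma 2.1** *For every $\delta>0$ and every positive integer $D$, it is NP-hard to distinguish nearly satisfiable lists from unbiased ones, even if each equation occurs at least $D$ times.*

Proof: Apply Håstad's theorem with $\delta'=\delta/9$. Replace each equation by $D$ copies of each of the six orderings of its unknowns. This does not change the fraction satisfied by any assignment, and it makes the trilinear form $T$ in (1) symmetric.

Let $P(\psi)=T(\psi,\psi,\psi)$. In Håstad's second case $P\le2\delta'$ on sign vectors. Since $P$ is odd, and affine in each coordinate, $|P(\psi)|\le2\delta'$ whenever $\|\psi\|_\infty\le1$. The polarization identity

$$T(\psi_1,\psi_2,\psi_3)=\frac1{48}\sum_{s\in\{-1,1\}^3}s_1s_2s_3\,P(s_1\psi_1+s_2\psi_2+s_3\psi_3)$$

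then bounds $|T|$ by $\frac8{48}\cdot27\cdot2\delta'=\delta$ on functions bounded by 1.

□

### 2.2 Hardness Below the Threshold

**Theorem 2.1** *Let $0<\tau<1$ be rational, let $L,\lambda\ge1$, and suppose that*

$$AL\lambda^2\le1-\tau .$$

*The $(L,\lambda)$-gap problem is NP-hard for bases with Riesz bounds $A$ and $B=2^{48}\tau^{-10}$.*

The upper bound $B$ depends only on the distance to the threshold. If we give up the exact threshold, the same construction yields a much smaller constant for the condition number.

**Theorem 2.2** *Let $L,\lambda\ge1$ and $\kappa\ge150L\lambda^2$. The $(L,\lambda)$-gap problem is NP-hard for bases with condition number at most $\kappa$.*

To prove both theorems we divide the coordinates into blocks and encode a list of equations as an affine subspace. If the list is nearly satisfiable, the subspace contains a vector that is a single Dirac in almost every block. If the list is unbiased, every vector of moderate norm in the subspace is spread out in most blocks. The basis is chosen so that coefficient errors parallel to the subspace cost little.

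Placing a sparse vector in the bottom eigenspace of the Gram matrix, or close to it, is also the device of [13]. Our encoding uses one equation for each pair of coordinates of a Walsh frequency. It follows the graph test of Samorodnitsky and Trevisan [17] and the direct sums of Chan [5]. The estimate of spreading is a weighted form of the fourth moment proof of Khintchine's inequality.

**The construction.** Fix rationals $0<\eta\le\frac1{16}$ and $0<\rho\le1\le h_1\le h_0$, and an integer $r\ge2$. Set

$$R=2^r,\qquad D=\lceil4\eta^{-3}\rceil,\qquad \nu=2\rho^{-2}\eta^{-3},$$

and choose $\delta>0$ so small that

$$r\sqrt{2\delta}\le\eta\rho/3,\qquad \delta R^2\ln(2R\nu)\le1/R . \tag{2}$$

Take a list of equations from lemma 2.1 with these values of $\delta$ and $D$.

A *block* $c=(e_p)_p$ is a choice of one entry $e_p$ of the list for each pair $p=(i,i')$ with $1\le i<i'\le r$. Let $n$ be the number of blocks, and let $N=nR$. We write a vector $x\in\mathbf R^N$ as $(x_c)_c$, where each $x_c$ is a function on $\mathbf F_2^r$.

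For a block $c$ and a frequency $j\in\mathbf F_2^r$, each pair $p=(i,i')$ selects at most one unknown and one sign:

| $(j_i,j_{i'})$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| unknown | none | $v_1(e_p)$ | $v_2(e_p)$ | $v_3(e_p)$ |
| sign | $1$ | $1$ | $1$ | $b(e_p)$ |

The *key* $k(c,j)$ consists of $j$ and the sequence of selected unknowns. Let $b(c,j)$ be the product of the selected signs. The frequency $j=0$ has the same key $k_0$ in every block, and $b(c,0)=1$. Any real function $z$ on the keys defines a vector $y\in\mathbf R^N$ by

$$y_c(a)=\frac1R\sum_{j\in\mathbf F_2^r}(-1)^{a\cdot j}\,b(c,j)\,z(k(c,j)). \tag{3}$$

Orthogonality of the Walsh functions gives

$$\sum_ay_c(a)=z(k_0),\qquad\|y_c\|^2=\frac1R\sum_jz(k(c,j))^2 . \tag{4}$$

Let $Z$ be the space of vectors (3) with $z(k_0)=0$, and let $u$ be the vector whose entries all equal $1/R$. The vectors (3) with $z(k_0)=1$ form the affine space $u+Z$.

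We have an orthogonal decomposition

$$\mathbf R^N=U_0\oplus U_1\oplus Z\oplus W .$$

Here $U_0$ consists of the constant vectors, $U_1$ consists of the vectors of total sum zero that are constant on each block, and $W$ is the remaining orthogonal complement. With $P_0,P_1,P_Z,P_W$ the corresponding projections, define

$$\Phi=h_0P_0+h_1P_1+\rho P_Z+P_W,\qquad f=\Phi u,\qquad M=n . \tag{5}$$

The dictionary consists of the normalized columns $\phi_i$ of $\Phi$. Thus $\sigma_s(f)$ is the minimum of $\|\Phi(x-u)\|$ over vectors $x$ with at most $s$ non-zero entries. Each of $U_0$, $U_1$ and $Z$ has an explicit rational spanning set of polynomial size, so $\Phi$ and $f$ are rational and can be computed in polynomial time.

Every block belongs to a group of at least $D$ blocks made of the same equations, and a vector of $Z$ is the same on all of them. No coordinate therefore carries more than a fraction $1/D$ of the energy of a vector of $Z$, which means that the diagonal entries of $P_Z$ are at most $1/D$. The diagonal entries of $P_1$ are at most $1/R$, and those of $P_0$ equal $1/N\le1/(DR)$. Hence

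$$1-\frac1D\le\|\phi_i\|^2\le1+\frac{h_1^2}R+\frac{h_0^2}{DR}. \tag{6}$$

**Lemma 2.2** *If the list is nearly satisfiable, then $\sigma_n(f)^2\le(1+\eta)\rho^2n$.*

Proof: Let $\xi$ violate a fraction at most $\delta$ of the list. Define $z$ on a key as the product of the values of $\xi$ along its sequence of unknowns, and let $y$ be given by (3). Then $y\in u+Z$, and $\|y_c\|=1$ for every $c$. In particular $\|y-u\|\le\sqrt n$.

If $\xi$ satisfies every equation of the block $c$, then

$$b(c,j)\,z(k(c,j))=\prod_{p=(i,i')}\xi_{v_1(e_p)}^{\,j_i}\,\xi_{v_2(e_p)}^{\,j_{i'}} .$$

This is a Walsh function of $j$, so $y_c$ has one entry equal to 1 and all others equal to 0. Put $x_c=y_c$ on these blocks. The other blocks form a fraction at most $\delta r^2/2$, and on each of them we let $x_c$ be the Dirac at $a=0$.

The vector $x$ has $n$ non-zero entries and $\|x-y\|^2\le2\delta r^2n$. Since $x-y$ sums to zero on each block, it lies in $Z\oplus W$, where $\Phi$ has norm at most 1. By (2),

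$$\|\Phi(x-u)\|\le\rho\|y-u\|+\|x-y\|\le(1+\eta/3)\,\rho\sqrt n ,$$

and $(1+\eta/3)^2\le1+\eta$.

□

Given $y\in u+Z$, we say that a block $c$ is *bounded* if $\|y_c\|^2\le\nu$. By (4), every block has $\|y_c\|^2\ge1/R$.

**Lemma 2.3** *If the list is unbiased, then every $y\in u+Z$ satisfies*

$$\mathbf E_c\Big[\mathbf 1_{c\text{ bounded}}\ \frac{\sum_ay_c(a)^4}{\|y_c\|^4}\Big]\le\frac{16}R .$$

Proof: From (3),

$$\sum_ay_c(a)^4=\frac1{R^3}\sum_{j^1+j^2+j^3+j^4=0}\ \prod_{l=1}^4b(c,j^l)\,z(k(c,j^l)). \tag{7}$$

If two of the four frequencies coincide, so do the other two. By (4), such quadruples contribute at most $3\|y_c\|^4/R$ to (7).

Now fix four distinct frequencies with sum zero, and fix $t>0$. We claim that

$$\Big|\mathbf E_c\ e^{-t\|y_c\|^2}\prod_{l=1}^4b(c,j^l)\,z(k(c,j^l))\Big|\le\frac{\delta R^2}{t^2}. \tag{8}$$

The vectors $j^1+j^2$ and $j^1+j^3$ are linearly independent over $\mathbf F_2$, so they remain independent on some pair of coordinates $p=(i,i')$. On this pair the four frequencies take each of the four values in $\mathbf F_2^2$ exactly once.

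Fix all equations of $c$ other than $e_p$. The product of the four signs in (8) is then $b(e_p)$ times a fixed sign. By (4), the weight factors as

$$e^{-t\|y_c\|^2}=\prod_{j\in\mathbf F_2^r}e^{-t\,z(k(c,j))^2/R}.$$

Sort these exponentials, and the four factors $z(k(c,j^l))$, into four groups according to the value of $(j_i,j_{i'})$. The product over the group $(0,0)$ does not depend on $e_p$. The other three products are functions of $v_1(e_p)$, of $v_2(e_p)$ and of $v_3(e_p)$ respectively.

Each group contains exactly one factor $z(k(c,j^l))$, together with its own exponential. Its product is thus at most $\sup_\zeta|\zeta|e^{-t\zeta^2/R}\le\sqrt{R/t}$ in absolute value. We apply (1) to the average over $e_p$, and then average over the other equations. This proves (8).

There are at most $R^3$ quadruples in (7), so

$$\mathbf E_c\ e^{-t\|y_c\|^2}\sum_ay_c(a)^4\le\frac3R\,\mathbf E_c\ \|y_c\|^4e^{-t\|y_c\|^2}+\frac{\delta R^2}{t^2}.$$

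Multiply by $t$ and integrate over $1/\nu\le t\le2R$. Since $\int_0^\infty tw^2e^{-tw}dt=1$ for $w>0$, the right side becomes at most $3/R+\delta R^2\ln(2R\nu)\le4/R$.

For a bounded block with $w=\|y_c\|^2$, the range of integration contains $[1/w,2/w]$, and

$$\int_{1/w}^{2/w}te^{-tw}dt=\frac{2e^{-1}-3e^{-2}}{w^2}\ge\frac1{4w^2}.$$

The other blocks contribute non-negative terms to the left side, and the lemma follows.

□

We next use this spreading to bound from below the error of a sparse expansion.

**Lemma 2.4** *Suppose that the list is unbiased, that $x$ has at most $Ln$ non-zero entries, and that $F=\|\Phi(x-u)\|^2\le n$. Let $y=u+P_Zx$, and let $\theta_c$ be the fraction of the energy of $y_c$ that lies on the support of $x_c$. Then all but a fraction $\eta^3$ of the blocks are bounded, and*

$$\mathbf E_c\big[\mathbf 1_{c\text{ bounded}}\ \theta_c\big]\le4\sqrt{L/R}, \tag{9}$$

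$$F\ge\sum_c(1-\theta_c)\max\big(\|x_c\|^2,\|y_c\|^2\big). \tag{10}$$

Proof: We have $\rho^2\|P_Zx\|^2\le F\le n$, so $\mathbf E_c\|y_c\|^2\le R^{-1}+\rho^{-2}\le2\rho^{-2}$. Markov's inequality gives the first assertion.

Let $s_c$ be the size of the support of $x_c$. By the Cauchy–Schwarz inequality,

$$\theta_c\le\sqrt{s_c}\ \Big(\sum_ay_c(a)^4\Big)^{1/2}\|y_c\|^{-2}.$$

Since $\mathbf E_c\,s_c\le L$, a second application of that inequality and lemma 2.3 give (9).

The vector $x-y$ is the projection of $x-u$ onto $Z^\perp$, where all eigenvalues of $\Phi$ are at least 1. Hence $F\ge\sum_c\|x_c-y_c\|^2$. The entries outside the support of $x_c$ give $\|x_c-y_c\|^2\ge(1-\theta_c)\|y_c\|^2$. We also have

$$\|x_c-y_c\|^2\ge\|x_c\|^2-2\sqrt{\theta_c}\,\|x_c\|\,\|y_c\|+\|y_c\|^2\ge(1-\theta_c)\|x_c\|^2 .$$

This proves (10).

□

Proof of theorem 2.1: Take $\eta=\tau/16$, and let $R$ be the power of 2 in $[16L\eta^{-8},32L\eta^{-8})$. Set

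$$h_1=\big\lceil\sqrt{\eta R/L}\,\big\rceil,\qquad h_0=\big\lceil\eta^{-1}\sqrt{R/L}\,\big\rceil ,$$

and choose a rational $\rho>0$ with $(1+5\eta)A\le\rho^2\le(1+6\eta)A$. Since $A\le1-16\eta$, we have $\rho<1$.

Rounding up at most doubles the numbers defining $h_1$ and $h_0$, so (6) gives $\frac12\le\|\phi_i\|^2\le1+5\eta$. The eigenvalues of $\Phi$ lie in $[\rho,h_0]$. The normalized basis therefore has the Riesz bounds

$$\frac{\rho^2}{1+5\eta}\ge A\qquad\text{and}\qquad2h_0^2\le256\,\eta^{-10}=B .$$

If the list is nearly satisfiable, lemma 2.2 gives

$$\sigma_n(f)^2\le(1+8\eta)An . \tag{11}$$

We show that if the list is unbiased, then

$$\sigma_{Ln}(f)^2\ge(1-7\eta)\,n/L . \tag{12}$$

Let $x$ have at most $Ln$ non-zero entries. We may suppose that $F=\|\Phi(x-u)\|^2\le n/L$. Put $m_c=\sum_ax_c(a)$ and $\bar m=\mathbf E_c\,m_c$. The components of $x-u$ in $U_0$ and in $U_0\oplus U_1$ give

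$$F\ge\frac{h_0^2}R\,n(\bar m-1)^2,\qquad F\ge\frac{h_1^2}R\sum_c(m_c-1)^2 .$$

Consequently $|\bar m-1|\le\eta$ and $\mathbf E_c(m_c-1)^2\le1/\eta$.

In the notation of lemma 2.4, call a block *good* if it is bounded and $\theta_c\le\eta$, and *bad* otherwise. Since $4\sqrt{L/R}\le\eta^4$, that lemma shows that the bad blocks form a fraction at most $2\eta^3$. By the Cauchy–Schwarz inequality,

$$\mathbf E_c\big[\mathbf 1_{c\text{ bad}}\ m_c\big]\le2\eta^3+\sqrt{2\eta^3/\eta}\le2\eta .$$

The entries of $x$ in the good blocks thus sum to at least $(1-3\eta)n$, and at most $Ln$ of them are non-zero. By (10),

$$F\ge(1-\eta)\sum_{c\text{ good}}\|x_c\|^2\ge(1-\eta)\frac{(1-3\eta)^2n^2}{Ln}\ge(1-7\eta)\frac nL ,$$

which proves (12).

Finally, compute a rational $\epsilon$ with $(1+8\eta)An<\epsilon^2\le(1+9\eta)An$. Then

$$\lambda^2\epsilon^2\le(1+9\eta)(1-16\eta)\,n/L<(1-7\eta)\,n/L .$$

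By (11) and (12), the two cases of lemma 2.1 are mapped to the two cases of the gap problem.

□

Proof of theorem 2.2: Take $\eta=1/100$ and $h_0=h_1=1$. Let $R$ be the power of 2 in $[25L,50L)$, and choose a rational $\rho>0$ with $1.01/\kappa\le\rho^2\le1.02/\kappa$. Now $1-1/D\le\|\phi_i\|^2\le1$, so the normalized basis has Riesz bounds $\rho^2$ and $1.01$. Its condition number is at most $\kappa$.

Compute a rational $\epsilon$ with $1.04\,n/\kappa\le\epsilon^2\le1.1\,n/\kappa$. If the list is nearly satisfiable, lemma 2.2 gives $\sigma_n(f)<\epsilon$.

Suppose that the list is unbiased, and let $x$ have at most $Ln$ non-zero entries. If $F=\|\Phi(x-u)\|^2\le n$, then lemma 2.4 and the bound $\|y_c\|^2\ge1/R$ give

$$F\ge\frac nR\Big(1-\eta^3-4\sqrt{L/R}\Big).$$

The function $(1-4\omega^{-1/2})/\omega$ increases up to $\omega=36$ and then decreases. Its minimum on $[25,50]$ is $1/125$, attained at $\omega=25$. Hence $F>n/(126L)$, and this also holds when $F>n$. Since $\lambda^2\epsilon^2\le1.1\,n/(150L)<n/(126L)$, we obtain $\sigma_{Ln}(f)>\lambda\epsilon$.

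□

In these instances $M/N$ is the constant $1/R$. When $L=1$, the ratio can be moved into any prescribed interval by an orthogonal padding of the kind used in [7].

**Corollary 2.1** *Let $0<\alpha_1<\alpha_2<1$, let $\lambda\ge1$, and suppose that $A\lambda^2<1$. The $(1,\lambda)$-gap problem is NP-hard for bases of $\mathbf R^N$ with lower Riesz bound $A$ and a constant upper Riesz bound, with $\alpha_1N\le M\le\alpha_2N$.*

Proof: Start from an instance of theorem 2.1 with $L=1$, in dimension $N_0$ and with $M_0$ terms. Put

$$N=\big\lceil N_0/\min(\alpha_1,\ \alpha_2-\alpha_1,\ 1-\alpha_2)\big\rceil,\qquad M=\lceil\alpha_1N\rceil .$$

Then $M\le\alpha_2N$ and $0\le M-M_0\le N-N_0$. Append $N-N_0$ new coordinates, and add their Diracs to the basis. The Riesz bounds are preserved. Give the signal the value $2\lambda\epsilon$ on $M-M_0$ of the new coordinates and 0 on the others.

An $M_0$-term expansion of the old signal extends to an $M$-term expansion of the new one with the same error. Conversely, an $M$-term expansion with error at most $\lambda\epsilon$ must use all $M-M_0$ of these Diracs, so it uses at most $M_0$ of the old vectors.

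□

A support certifies that $\sigma_M(f)<\epsilon$, since the projection onto its span can be computed in rational arithmetic. Corollary 2.1 therefore contains the NP-completeness theorem of [7], with the dictionaries restricted to stable bases.

## 3 Approximation Above the Threshold

We now show that, unless P = NP, the constant 1 in the condition $AL\lambda^2<1$ cannot be increased. No upper Riesz bound is needed.

**Theorem 3.1** *Let $L>1$ and $\lambda\ge1$, and suppose that $AL\lambda^2>1$. There is a deterministic polynomial-time algorithm which, given $f$, $M$ and a basis with lower Riesz bound $A$, returns an expansion with at most $LM$ terms and error at most $\lambda\sigma_M(f)$.*

The algorithm combines known tools. It first solves the perspective relaxation of Frangioni and Gentile [9]. Relaxations of this kind, followed by random rounding, were applied to sparse regression in [15] [19]. The cost of rounding is measured by a variance, as in Maurey's sampling argument [16]. We round by a variant of the pipage method of Ageev and Sviridenko [1], choosing the pairs so that almost nothing is lost in the constant.

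### 3.1 Pairwise Exchanges

**Lemma 3.1** *Let $K\ge2$ be an integer. Given rational vectors $f,w_1,\dots,w_N$ and a rational $q\in[0,1]^N$, put*

$$\Psi(q)=\Big\|f-\sum_iq_iw_i\Big\|^2+\frac K{K-1}\sum_iq_i(1-q_i)\|w_i\|^2 .$$

*We can find in polynomial time a vector $q'$ with at most $K+\sum_iq_i$ non-zero entries such that $\|f-\sum_iq_i'w_i\|^2\le\Psi(q)$.*

Proof: Among any $K$ of the vectors $w_i$ there are two for which

$$\|w_i-w_{i'}\|^2\le\frac K{K-1}\big(\|w_i\|^2+\|w_{i'}\|^2\big). \tag{13}$$

This is clear if one of them is zero. Otherwise we expand $\big\|\sum w_i/\|w_i\|\big\|^2\ge0$ and find a pair with $\langle w_i,w_{i'}\rangle\ge-\|w_i\|\|w_{i'}\|/(K-1)$, which implies (13).

As long as $q$ has at least $K$ entries strictly between 0 and 1, choose two of them that satisfy (13). Replace $(q_i,q_{i'})$ by $(q_i+t,q_{i'}-t)$. By (13), the coefficient of $t^2$ in $\Psi$ is not positive, so $\Psi$ is concave in $t$. At one of the two endpoints of the admissible interval of $t$, the value of $\Psi$ is thus no larger than at $t=0$. We move to that endpoint.

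Each exchange preserves $\sum q_i$ and any common denominator of the $q_i$, and it sets at least one more entry to 0 or 1. After at most $N$ exchanges, fewer than $K$ entries are fractional and at most $\sum q_i$ entries equal 1. The second term of $\Psi$ is non-negative, so the final vector has the required error.

□

### 3.2 The Convex Relaxation

Proof of theorem 3.1: Fix a rational $L'$ with $1\le L'<L$ and $AL'\lambda^2>1$. Fix an integer $K\ge2$ with $K/(K-1)\le AL'\lambda^2$.

If $L'(M+1)+K>LM$, then $M$ is bounded by a constant and we try every support of size at most $M$. If $M\ge N$, we expand $f$ in the whole basis. We may therefore assume that $1\le M<N$ and $L'(M+1)+K\le LM$.

Let $\Phi$ be the matrix with columns $\phi_i$, let $d_i=\|\phi_i\|^2$, and define

$$\Lambda(x,p)=\|f-\Phi x\|^2+A\sum_id_ix_i^2\Big(\frac1{p_i}-1\Big).$$

The lower Riesz bound makes $\|f-\Phi x\|^2-A\sum d_ix_i^2$ convex, and $x_i^2/p_i$ is jointly convex for $p_i>0$. Hence $\Lambda$ is convex on the polytope

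$$\frac1N\le p_i\le1,\qquad\sum_ip_i\le M+1,\qquad|x_i|\le X ,$$

where $X=1+\|f\|^2/(A\min_id_i)$.

Let $\Phi x^*$ be a best $M$-term approximation. It is an orthogonal projection of $f$, so $Ad_i(x_i^*)^2\le\|f\|^2$ and $|x_i^*|\le X$. Take $p_i^*=1$ on the support of $x^*$ and $p_i^*=1/N$ elsewhere. This point is feasible, and $\Lambda(x^*,p^*)=\sigma_M(f)^2$.

The polytope is rational and has non-empty interior. The values and gradients of $\Lambda$ at its rational points can be computed exactly, and they are at most exponential in a polynomial of the input length. The ellipsoid method [11] thus finds a feasible rational point with

$$\Lambda(x,p)\le\sigma_M(f)^2+2^{-\ell},$$

in time polynomial in $\ell$ and the input length. Set

$$q_i=\frac{L'p_i}{1+(L'-1)p_i},\qquad w_i=\frac{x_i}{q_i}\,\phi_i .$$

Then $0<q_i\le\min(1,L'p_i)$ and $1/q_i-1=(1/p_i-1)/L'$. Since $\lambda\ge1$, the choice of $K$ gives

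$$\Psi(q)=\|f-\Phi x\|^2+\frac K{(K-1)L'}\sum_id_ix_i^2\Big(\frac1{p_i}-1\Big)\le\lambda^2\Lambda(x,p).$$

Lemma 3.1 yields a support of size at most $L'(M+1)+K\le LM$. We return the orthogonal projection $\tilde f$ of $f$ onto the span of the corresponding vectors. It satisfies

$$\|f-\tilde f\|^2-\lambda^2\sigma_M(f)^2\le\lambda^22^{-\ell}. \tag{14}$$

Both squared errors in (14) are ratios of Gram determinants of input vectors. The left side is therefore a rational number whose denominator is at most $2^{\ell_0}$, where $\ell_0$ is a fixed polynomial in the input length. We choose $\ell$ so that $\lambda^22^{-\ell}<2^{-\ell_0}$. The left side of (14) then cannot be positive.

□

When $L=1$ and $A\lambda^2>1$, the same relaxation and rounding with $L'=1$ reach the error $\lambda\sigma_M(f)$ with at most $M+K+1$ terms, where $K$ is a constant.

## 4 Comparison with Thresholding Algorithms

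For a matrix $\Phi$, the restricted condition number $\kappa_s$ is the ratio of the largest to the smallest value of $\|\Phi x\|^2$ over unit vectors $x$ with at most $s$ non-zero entries. Given a tolerance $\zeta>0$, the regularized thresholding algorithms of [3] [4] return a vector $x$ with

$$\|f-\Phi x\|^2\le\sigma_M(f)^2+\zeta \tag{15}$$

whose number of non-zero entries is of order $M$ times a condition number. The conjecture in [3] is that no polynomial-time algorithm achieves (15) with $s=O(M\kappa_{s+M}^{1-\gamma})$ entries, for any $\gamma>0$. Theorem 2.2 gives a stronger conclusion, and it does not need the hypothesis on small-set expansion made in [13].

**Corollary 4.1** *Let $h$ be non-decreasing, with $h(\kappa)/\kappa\to0$ as $\kappa\to\infty$. Suppose that an algorithm, running in time polynomial in the input length and $1/\zeta$, achieves (15) with $s\le h(\kappa_{s+M})M$ non-zero entries for every rational invertible $\Phi$, rational $f$ and integer $M$. Then P = NP. If the algorithm is randomized and succeeds with probability at least $2/3$, then NP $\subseteq$ BPP.*

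Proof: Fix an integer $\kappa\ge600$ with $h(\kappa)\le\kappa/600$. Apply the reduction of theorem 2.2 with $L=\kappa/600$ and $\lambda=2$. The eigenvalues of $\Phi$ lie in $\{\rho,1\}$, so every restricted condition number is at most $\rho^{-2}\le\kappa$. The algorithm therefore uses at most $LM$ terms.

Run it with $\zeta=1/\kappa$, which is at most $\epsilon^2$. Its squared error is less than $2\epsilon^2$ in the first case of the gap problem, and greater than $4\epsilon^2$ in the second.

□

A basis of unit vectors has $B\ge1$, so a condition number at most $\kappa$ implies the lower Riesz bound $1/\kappa$. Theorem 3.1 thus applies under either measure of stability. The table summarizes the results for fixed $L>1$ and $\lambda\ge1$.

| Class of bases | NP-hard | Polynomial time |
|---|---|---|
| Lower Riesz bound $A$ | $L\lambda^2<1/A$ | $L\lambda^2>1/A$ |
| Condition number at most $\kappa$ | $L\lambda^2\le\kappa/150$ | $L\lambda^2>\kappa$ |

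## 5 Conclusion

Optimal approximation remains NP-hard when the dictionary is a basis and the coefficient energy of every expansion is at most an arbitrarily small fixed fraction larger than the energy of the expansion itself. Stability determines how closely the optimum can be approached. For fixed parameters with $L>1$, and assuming P $\neq$ NP, the boundary between the hard and the tractable problems is the curve $L\lambda^2=1/A$. In particular, $1/A$ is the critical factor by which an expansion must be lengthened to match the best $M$-term error efficiently.

We have not decided the case $AL\lambda^2=1$, and for $L=1$ our algorithm uses a constant number of additional terms. For the condition number, the two bounds differ by the constant factor 150. The reductions do not treat parameters that grow with the dimension.
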